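# PENSE: Consistency and Error Bounds in Terms of Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized elastic net S- and MM-estimators, PENSE and PENSEM, are meant for data with many correlated predictors. Their consistency theorem, however, requires $p/n\to0$ and gives no rate. We show that $p$ can be replaced by the degrees of freedom of the classical elastic net fitted to pure Gaussian noise. Our results concern global minimizers, deterministic penalty levels, and i.i.d. errors with a continuous, symmetric, unimodal density. For every fixed design we bound the truncated prediction error and the error of the scale in finite samples, allowing a small fraction of adversarial outliers. For the bisquare loss the bound has no logarithmic factor. If the penalty at the true coefficients tends to zero, then consistency at all constant multiples of a penalty level holds if and only if the degrees of freedom are $o(n)$ at all such multiples. For the ridge penalty the equivalence holds at each single level. We also obtain the sparse rate of the LASSO for PENSE, under a restricted design condition and when the $L_1$ part of the penalty dominates.

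# 1 Introduction

Proteomic and genomic studies often record more molecular features than patients. The features come in correlated groups, and some samples are atypical. For such data, Cohen Freue et al. [1] combined the elastic net (EN) penalty [2] with the loss of S-estimators [3]. They called the result PENSE, and its refinement by an M-step PENSEM. Their Theorem 4.2 shows that, for fixed predictors, both are consistent without moment conditions on the errors, provided that $p/n\to0$. That theorem treats the penalty as a negligible perturbation, so it does not cover the setting for which the penalty was introduced.

The closest results with growing dimension concern unpenalized estimators. Davies [4] proved consistency of S-estimators when $(p\log n)/n\to0$, and Smucler [5] weakened this to $p/n\to0$. Theorem 4.4 of [5] gives the rate $\sqrt{p/n}$. It requires $(p\log n)/n\to0$, five conditions on the design, and three continuous derivatives of the loss, which excludes the bisquare. The rates of Smucler and Yohai [6] and Kepplinger [7] for penalized S- and MM-estimators are for fixed $p$.

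For $p\gg n$, Loh [8] and Mei et al. [9] studied stationary points of non-convex M-estimators on restricted parameter sets. Beyhum and Portier [10] treated unrestricted global minimizers with an $L_1$ penalty, for bounded sub-Gaussian predictors and $\|\boldsymbol\beta_0\|_1^2\log(np)/n\to0$. In these papers the scale is given. For the convex Huber loss, fixed designs are treated in [11, 12] under spread or stability conditions.

In this paper we replace $p$ by the degrees of freedom $\mathrm{df}(\lambda)$ of the classical EN on pure noise. This quantity never exceeds $p$, and it can be small when $p\gg n$. We keep the assumptions of [1] on the losses and the errors, and consider global minimizers at deterministic penalty levels.

- For every design, the truncated prediction error is at most of order $\mathrm{df}(c\lambda)/n$, plus the penalty at the true coefficients, the fraction of outliers (assumed small) and a confidence term (Theorem 3.1).
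- If the penalty at the true coefficients tends to zero, the condition $\mathrm{df}=o(n)$ is necessary and sufficient for consistency. Here penalty levels are taken up to constant multiples, except for ridge and unpenalized estimators (Theorem 3.2).

For losses with a Lipschitz derivative we add two results. For ridge and unpenalized estimators with diverging degrees of freedom and negligible penalty at the true coefficients, the scale is underestimated by an amount of exact order $\mathrm{df}(\lambda)/n$ (Theorem 3.3). This quantifies an effect noted by Maronna and Yohai [13]. Under a restricted design condition and a dominant $L_1$ penalty, PENSE attains the sparse rate of the LASSO (Theorem 3.4).

The main difficulty is that a bounded loss controls only the *clipped* fitted values, and sets defined through clipped values are not convex. Least squares over a convex set is governed by a local Gaussian width [14]. We prove that, for symmetric convex sets, the same width controls the clipped set up to constants (Theorem 5.1). The closest statement we know is due to Clarkson et al. [15]. It confines the large coordinates of all vectors of Tukey loss at most $k$ in a $d$-dimensional subspace to $dk$ positions, up to logarithms. Like them, we sample coordinates so as to miss the large ones, an idea that goes back to Clarkson and Shor [16]. We combine it with the exhaustion argument behind Nikishin's factorization theorem [17] and an induction over scales.

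Section 2 defines the estimators and their degrees of freedom. Section 3 states the results and Section 4 concludes. The proofs are in Section 5.

# 2 PENSE, PENSEM and degrees of freedom

Consider the model

$$y_i=\mathbf x_i^\intercal\boldsymbol\beta_0+u_i,\qquad 1\le i\le n,$$

where the $\mathbf x_i$ are the rows of a fixed $n\times p$ matrix $\mathbf X$ and the $u_i$ are i.i.d. with distribution $F_0$. The EN penalty is

$$P(\boldsymbol\beta)=\sum_j\Big(\tfrac12(1-\alpha)\beta_j^2+\alpha|\beta_j|\Big),\qquad 0\le\alpha\le1 .$$

If the model has an intercept, its coordinate is left out of the sum. In asymptotic statements, $p$, $\mathbf X$, $\boldsymbol\beta_0$, $\alpha$ and the penalty levels may depend on $n$.

For $\delta\in(0,1)$, the M-scale of $\mathbf r\in\mathbb R^n$ is $\sigma(\mathbf r)=\inf\{s>0:n^{-1}\sum_i\rho_0(r_i/s)\le\delta\}$. PENSE and PENSEM are global minimizers

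$$\hat{\boldsymbol\beta}^{PS}\in\arg\min_{\boldsymbol\beta}\ \sigma(\mathbf y-\mathbf X\boldsymbol\beta)^2+\lambda_SP(\boldsymbol\beta),$$

$$\hat{\boldsymbol\beta}^{PM}\in\arg\min_{\boldsymbol\beta}\ \frac1n\sum_{i=1}^n\rho_1\Big(\frac{y_i-\mathbf x_i^\intercal\boldsymbol\beta}{\hat\sigma_0}\Big)+\lambda_MP(\boldsymbol\beta),$$

with deterministic $\lambda_S,\lambda_M\ge0$. We write $\hat\sigma^{PS}$ for the M-scale of the PENSE residuals, which is the natural choice of $\hat\sigma_0$. We also write $\sigma_n=\sigma(\mathbf u)$, and let $s_0$ solve $\mathbb E\rho_0(u_1/s_0)=\delta$.

Let $\mathbf g\sim N_n(\mathbf 0,\mathbf I)$, and let $\boldsymbol\theta_\lambda(\mathbf g)$ minimize $\|\mathbf g-\mathbf X\boldsymbol\theta\|^2+n\lambda P(\boldsymbol\theta)$. The fitted vector is unique, and its degrees of freedom in the covariance sense [18] are

$$\mathrm{df}(\lambda)=\mathbb E\,\mathbf g^\intercal\mathbf X\boldsymbol\theta_\lambda(\mathbf g).$$

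This number depends only on $\mathbf X$, $\alpha$ and $\lambda$, and can be approximated by simulation with a convex solver. Let $\tilde{\mathbf X}$ be the matrix of penalized columns, centered if there is an intercept. Let $e_j$ be the non-zero eigenvalues of $\tilde{\mathbf X}^\intercal\tilde{\mathbf X}/n$.

**Lemma 2.1.** *For every design,*

$$\mathrm{df}(\lambda)\le\operatorname{rank}\mathbf X\qquad\text{and}\qquad \mathrm{df}(\lambda)\le1+\sum_j\frac{e_j}{e_j+(1-\alpha)\lambda/4}.$$

*If the columns of $\tilde{\mathbf X}$ have squared norm at most $n$ and $n\alpha^2\lambda^2\ge64$, then also*

$$\mathrm{df}(\lambda)\le1+4p\exp(-n\alpha^2\lambda^2/32).$$

These bounds are of a familiar type; compare [19] for the last one. For an example with grouped predictors, suppose that $\tilde{\mathbf X}$ is a matrix of rank $k$ plus a perturbation $\mathbf E$. The second bound then gives $\mathrm{df}(\lambda)\le1+k+4\|\mathbf E\|_F^2/\{n^2(1-\alpha)\lambda\}$, whatever the value of $p$.

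# 3 Properties

We use the following assumptions.

R0. The functions $\rho_0,\rho_1$ are even, continuously differentiable and zero at the origin. On $[0,\infty)$ each increases strictly until it reaches 1, and then equals 1. Both equal 1 on $[a_0,\infty)$ for some $a_0<\infty$.

R1. The derivatives $\rho_0',\rho_1'$ are Lipschitz.

F0. $F_0$ has a continuous even density $f_0$, which is non-increasing on $[0,\infty)$ and strictly decreasing on some interval $[0,a]$, $a>0$.

Conditions [R0] and [F0] follow from those of [1], and allow Cauchy errors. The bisquare satisfies [R0] and [R1]. Unless stated otherwise, $c\le1$ and $C$ denote positive constants that depend only on $\rho_0,\rho_1,\delta$ and $F_0$.

We measure errors by the truncated prediction loss

$$L(\boldsymbol\theta)=\frac1n\sum_{i=1}^n\min\{(\mathbf x_i^\intercal\boldsymbol\theta)^2,1\}.$$

The results of [1, 4, 5] are stated through $\eta_n(\gamma)=\min_{\#\mathcal A=[n\gamma]}\min_{\|\boldsymbol\theta\|=1}\max_{i\in\mathcal A}|\mathbf x_i^\intercal\boldsymbol\theta|$, for $0<\gamma<1$. At least $\gamma n$ of the summands in $L(\boldsymbol\theta)$ are at most $L(\boldsymbol\theta)/(1-\gamma)$. Hence

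$$\min\{\eta_n(\gamma)^2\|\boldsymbol\theta\|^2,1\}\le L(\boldsymbol\theta)/(1-\gamma).\tag{1}$$

Bounds on $L$ therefore imply bounds of the earlier form. They also remain informative when $p>n$, where $\eta_n(\gamma)=0$.

## 3.1 Finite-Sample Error

An *$m$-contaminated sample* is obtained by replacing at most $m$ pairs $(y_i,\mathbf x_i)$ with arbitrary values, which may depend on all the data. The quantities $L$, $\mathrm{df}$ and $\sigma_n$ always refer to the original sample. Put $t_n=1$ if [R1] holds, and $t_n=\log(en)$ otherwise.

**Theorem 3.1.** *Assume [R0] and [F0]. There are constants $c,C$ such that the following holds for all $n,p,\mathbf X,\boldsymbol\beta_0,\alpha,\lambda_S,\lambda_M$, and all $m\ge0$ and $t\ge t_n$ with $m+t\le cn$. Let*

$$\Delta(\lambda)=\frac{\mathrm{df}(c\lambda)+m+t}{n}+\lambda P(\boldsymbol\beta_0).$$

*With probability at least $1-e^{-t}$, for every $m$-contaminated sample:*

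*i)* $L(\hat{\boldsymbol\beta}^{PS}-\boldsymbol\beta_0)+\big|(\hat\sigma^{PS})^2-\sigma_n^2\big|\le C\Delta(\lambda_S)$*;*

*ii) if $s_0/2\le\hat\sigma_0\le2s_0$, then* $L(\hat{\boldsymbol\beta}^{PM}-\boldsymbol\beta_0)\le C\Delta(\lambda_M)$.

The proof is in Section 5.4, where we also show that $\sigma_n=s_0+O_P(n^{-1/2})$.

Since $\mathrm{df}\le p$, Theorem 3.1 and (1) contain Theorem 4.2 of [1]. The penalty condition is written there as $\lambda P(\boldsymbol\beta_0)/n\to0$, but the proof uses a penalty divided by $n$. For the objective functions of Section 2 the condition must be read as $\lambda P(\boldsymbol\beta_0)\to0$.

Suppose moreover that [R1] holds, $p/n\to0$, $m=O(p)$ and $\lambda_SP(\boldsymbol\beta_0)=O(p/n)$. Then

$$\eta_n(\gamma)\|\hat{\boldsymbol\beta}^{PS}-\boldsymbol\beta_0\|=O_P\big(\sqrt{p/n}\big).$$

The same holds for PENSEM with $\hat\sigma_0=\hat\sigma^{PS}$ if $\lambda_MP(\boldsymbol\beta_0)=O(p/n)$. For these losses, the rate in [5] thus needs only $p/n\to0$ and one design condition, $\liminf_n\eta_n(\gamma)>0$.

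## 3.2 Statistical Consistency

The next result shows that degrees of freedom determine whether the estimators are consistent.

**Theorem 3.2** (Consistency)**.** *Assume [R0] and [F0], and that there is no contamination. Let $\lambda_n\ge0$ satisfy $\lambda_nP(\boldsymbol\beta_0)\to0$, and let $\hat\sigma_0$ be any scale estimator with $\hat\sigma_0\xrightarrow{P}s_0$. For any sequence of designs, the following are equivalent.*

*a) For every $a>0$, $\mathrm{df}(a\lambda_n)/n\to0$.*

*b) For every $a>0$, PENSE with $\lambda_S=a\lambda_n$ satisfies $\hat\sigma^{PS}\xrightarrow{P}s_0$.*

*c) For every $a>0$, PENSE with $\lambda_S=a\lambda_n$ satisfies $L(\hat{\boldsymbol\beta}^{PS}-\boldsymbol\beta_0)\xrightarrow{P}0$.*

*d) For every $a>0$, PENSEM with $\lambda_M=a\lambda_n$ satisfies $L(\hat{\boldsymbol\beta}^{PM}-\boldsymbol\beta_0)\xrightarrow{P}0$.*

*If $\alpha\lambda_n=0$ for all $n$, the four statements remain equivalent when restricted to $a=1$.*

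By Theorem 3.1, a) implies the other statements even with $o(n)$ adversarial outliers. Without a penalty, the exact condition is $\operatorname{rank}(\mathbf X)/n\to0$. For the ridge penalty it is $n^{-1}\sum_je_j/(e_j+\lambda_n)\to0$.

## 3.3 Bias of the Scale

For ridge and unpenalized estimators, the term $\mathrm{df}/n$ in Theorem 3.1 i) is attained design by design.

**Theorem 3.3.** *Assume [R0], [R1] and [F0], and that there is no contamination. Suppose that $\alpha\lambda_S=0$, $\mathrm{df}(\lambda_S)\to\infty$ and $\lambda_SP(\boldsymbol\beta_0)=o(\mathrm{df}(\lambda_S)/n)$. Then, with probability tending to one,*

$$c\,\frac{\mathrm{df}(\lambda_S)}n\le\sigma_n^2-(\hat\sigma^{PS})^2\le C\,\frac{\mathrm{df}(\lambda_S)}n .$$

## 3.4 Sparse Models

Suppose that $\boldsymbol\beta_0$ has at most $p_0$ non-zero coordinates, where $1\le p_0\le p$, and put $\Lambda=\log(ep/p_0)$. The term $\lambda_SP(\boldsymbol\beta_0)$ can then be improved under a restricted form of the condition $\liminf_n\eta_n(\gamma)>0$.

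X1. The columns of $\tilde{\mathbf X}$ have squared norm at most $n$. There are $0<\gamma<1-\delta$ and $\eta>0$ such that, whenever $\|\boldsymbol\theta\|_1\le17\sqrt{p_0}\|\boldsymbol\theta\|$, at least $(1-\gamma)n$ indices satisfy $|\mathbf x_i^\intercal\boldsymbol\theta|\ge\eta\|\boldsymbol\theta\|$.

**Theorem 3.4.** *Assume [R0], [R1], [F0] and [X1], with $\alpha\ge1/2$ and $(1-\alpha)\|\boldsymbol\beta_0\|\le\sqrt{p_0}$. Let $\lambda_S=A\sqrt{\Lambda/n}$, where $A\ge16/c$ and $c$ is as in Theorem 3.1. There are $c',C'>0$, depending only on $\rho_0,\rho_1,\delta,F_0,A,\gamma,\eta$, such that if $m\le p_0\Lambda\le c'n$, then with probability at least $1-e^{-p_0\Lambda}$, for every $m$-contaminated sample,*

$$\|\hat{\boldsymbol\beta}^{PS}-\boldsymbol\beta_0\|\le C'\sqrt{\frac{p_0\log(ep/p_0)}n}.$$

This is the minimax rate for Gaussian errors and well-conditioned designs [20]. For $\alpha=1$ there is no condition on the size of $\boldsymbol\beta_0$, in contrast with the result of [10] for M-estimators with a fixed scale.

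# 4 Conclusions

When the penalty at the true coefficients vanishes, PENSE and PENSEM are consistent, in the sense of Theorem 3.2, exactly when the classical EN spends $o(n)$ degrees of freedom on pure noise. The non-convex loss, the unknown scale and the heavy-tailed symmetric errors do not change this condition, whatever the leverage of the design.

The results have some limits. They do not show that a given algorithm finds a global minimizer, although the upper bounds hold for any point whose objective value is at most that of $\boldsymbol\beta_0$. They do not cover cross-validated penalty levels. The permitted fraction of outliers is a small constant rather than the breakdown point, and we make no optimality claim for the dependence on $m$.

# 5 Technical Appendix

## 5.1 Notation and Tools

We drop boldface from now on, and constants may change from line to line. Let $\varepsilon_i$ be independent random signs. For $A\subset\mathbb R^n$ and $T\subset\{1,\dots,n\}$, put

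$$w(A)=\mathbb E\sup_{a\in A}g^\intercal a,\qquad R_T(A)=\mathbb E\sup_{a\in A}\sum_{i\in T}\varepsilon_ia_i .$$

Let $\phi(x)=\max\{-1,\min(x,1)\}$ and $\phi_M(x)=M\phi(x/M)$, applied to vectors coordinatewise. Write

$$\ell_T(v)=\sum_{i\in T}\phi(v_i)^2,\qquad \|v\|_T^2=\sum_{i\in T}v_i^2 .$$

The subscript is omitted when $T=\{1,\dots,n\}$, so that $nL(\theta)=\ell(X\theta)$.

Besides symmetrization, we use the following published results.

**(T1)** [21] We have $R_T(A)\le R(A)\le\sqrt{\pi/2}\,w(A)$. If $A$ is finite, then $R_T(A)\le\max_{a\in A}\|a\|_T\sqrt{2\log|A|}$. If $0\in A$, taking absolute values inside the supremum at most doubles $R_T(A)$.

**(T2)** Contraction [21]. Applying a $b$-Lipschitz function to each coordinate multiplies $R_T$ by at most $b$. Maurer [22] gives a vector version: if $|h_i(z)-h_i(z')|\le\|H_i(z)-H_i(z')\|$, where $H_i$ takes values in $\mathbb R^2$, then $\mathbb E\sup_z\sum_i\varepsilon_ih_i(z)\le\sqrt2\,\mathbb E\sup_z\sum_{i,j}\varepsilon_{ij}H_{ij}(z)$.

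**(T3)** [21, Theorem 6.7 and its proof] If $Z=\sup_{a\in A}\sum_i\varepsilon_ia_i$ and $\|a\|^2\le k$ on $A$, then $\log\mathbb Ee^{\tau(Z-\mathbb EZ)}\le2\tau^2k$ for $\tau>0$.

**(T4)** Gordon [23]. If $\Gamma$ is an $N\times n$ standard Gaussian matrix and $A$ is a non-empty compact set of unit vectors, then $\mathbb E\min_{a\in A}\|\Gamma a\|\ge\sqrt{N-1}-w(A)$.

**(T5)** Mendelson and Vershynin [24]. Say that $A\subset[-1,1]^U$ *$\tau$-shatters* $T\subset U$ if there are levels $h_i$ such that, for every $\varepsilon\in\{\pm1\}^T$, some $a\in A$ has $\varepsilon_i(a_i-h_i)\ge\tau$ on $T$. Let $\mathrm{vc}(\tau)$ be the largest size of such a set. For $0<\tau<1$, the set $A$ can be covered by $(2/\tau)^{C\,\mathrm{vc}(c\tau)}$ Euclidean balls of radius $\tau\sqrt{|U|}$, where $c,C$ are absolute constants.

**(T6)** Talagrand's inequality, in the form of [25]. Let $Z=\sup_f|\sum_i\{f_i(u_i)-\mathbb Ef_i(u_i)\}|$ over a countable class with $|f_i|\le2$ and $\sum_i\operatorname{Var}f_i(u_i)\le k$. Then $\mathbb P(Z>2\mathbb EZ+C\sqrt{kx}+Cx)\le e^{-x}$ for $x>0$, with $C$ absolute.

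All our processes are continuous in their index, so suprema may be restricted to countable dense sets.

## 5.2 Clipping a Convex Set

In this subsection $C$ denotes an absolute constant.

**Theorem 5.1.** *For every $\zeta>0$ there is $C_\zeta<\infty$ with the following property. Let $K\subset\mathbb R^n$ be convex and symmetric about the origin, and let $d\ge1$ satisfy $w(\{v\in K:\|v\|^2\le d\})\le d$. Then*

$$R\big(\{\phi(v):v\in K,\ \ell(v)\le k\}\big)\le\zeta k\qquad\text{for all }k\ge C_\zeta d .$$

By monotone convergence over convex hulls of finite symmetric subsets, we may assume that $K$ is compact.

We begin with the standard construction of a small section of $K$. Let $N=[d]+2\le3d$ and $A=\{v/\sqrt d:v\in K,\ \|v\|^2=d\}$. If $A$ is non-empty, then $w(A)\le\sqrt d<\sqrt{N-1}$, so by (T4) some $N\times n$ matrix $\Gamma$ has a kernel disjoint from $A$. If $A$ is empty, any $\Gamma$ has this property. The set $K_0=K\cap\ker\Gamma$ therefore satisfies

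$$\sup_{z\in K_0}\|z\|^2\le d,\qquad R(K_0)\le Cd.\tag{2}$$

Let $B\subset K$ be compact, convex and symmetric. Since $\Gamma B$ has dimension at most $N$, the usual volume argument gives $\mathcal N\subset B$ with $|\mathcal N|\le5^N$ and $\Gamma B\subset\Gamma\mathcal N+\frac12\Gamma B$. For each $v\in B$ there are then $a\in\mathcal N$ and $v'\in B$ with $v-a-v'/2\in\ker\Gamma\cap\frac52B$. Hence

$$B\subset\mathcal N+\tfrac12B+\tfrac52K_0.\tag{3}$$

Iterating this inclusion gives

$$B\subset Y+5K_0,\qquad Y=\Big\{\sum_{j\ge0}2^{-j}a^j:a^j\in\mathcal N\Big\}.\tag{4}$$

**Lemma 5.2.** *If $\phi(K)$ $\tau$-shatters $T$, where $0<\tau\le1$, then $|T|\le Cd/\tau$.*

*Proof.* Let $v^\varepsilon\in K$ realize the sign pattern $\varepsilon$. Since $\phi$ is non-decreasing and 1-Lipschitz, the vector $z=(v^\varepsilon-v^{-\varepsilon})/2\in K$ has $\varepsilon_iz_i\ge\tau$ on $T$. Comparing support functions shows that the projection of $K$ on $\mathbb R^T$ contains $[-\tau,\tau]^T$.

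Thus $B=\{v\in K:\max_{i\in T}|v_i|\le\tau\}$ has $R_T(B)=\tau|T|$. By (2), (3) and (T1),

$$\tfrac12\tau|T|\le R_T(\mathcal N)+\tfrac52R_T(K_0)\le C\tau\sqrt{d|T|}+Cd .$$

This gives $|T|\le Cd/\tau$. □

The next lemma treats a convex set on which the clipped norm is bounded.

**Lemma 5.3.** *Let $B\subset K$ be compact, convex and symmetric, and let $I\subset\{1,\dots,n\}$. If $\ell_I\le b$ on $B$, where $b\ge d$, then $R_I(\phi(B))\le Cb(d/b)^{1/4}$.*

*Proof.* **Step 1: removing few coordinates.** This step is a finite form of Nikishin's argument [17]. Call a non-empty set $E\subset I$ *exceptional* if some $v\in B$ has $|v_i|>\max\{1,3b/|E|\}$ for all $i\in E$. Such a set has $|E|\le b$. Choose a maximal family of disjoint exceptional sets $E_j$, with corresponding vectors $v^j$, and let $U$ be their union.

Suppose that $|U|>2b$. Then some subfamily has total size in $(2b,3b]$. Summing over that subfamily, put

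$$z=\sum_j\varepsilon_j\frac{|E_j|}{3b}v^j\in B .$$

For $i\in E_j$, the $j$th term of $z_i$ has modulus greater than 1. Conditioning on the other signs gives $\mathbb P(|z_i|>1)\ge1/2$. Hence $\mathbb E\ell_I(z)>b$, a contradiction. Therefore $|U|\le2b$.

Let $I'=I\setminus U$. By maximality, $|\{i\in I':|v_i|>x\}|\le3b/x$ for all $v\in B$ and $x\ge1$. For $0<\tau\le1$ it follows that

$$\ell_{I'}(\tau v)=\tau^2\int_0^{1/\tau}2x\,|\{i\in I':|v_i|>x\}|\,dx\le\tau^2\Big(b+\frac{6b}\tau\Big)\le7b\tau.\tag{5}$$

**Step 2: the coordinates in $U$.** By (T5), Lemma 5.2 and (T1), for $0<\tau<1$,

$$R_U(\phi(B))\le\tau|U|+C\sqrt{|U|\,\frac d\tau\log\frac2\tau}\le2\tau b+\frac{C\sqrt{bd}}\tau .$$

The choice $\tau=\frac12(d/b)^{1/4}$ gives the required order.

**Step 3: the coordinates in $I'$.** Write $v\in B$ as $y+z$ according to (4). If $|z_i|\le1$, then $\phi(y_i+z_i)=\phi(\phi_2(y_i)+z_i)$. By (2), at most $25d$ indices have $|z_i|>1$. Contraction therefore gives

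$$R_{I'}(\phi(B))\le50d+R_{I'}(\phi_2(Y))+5R_{I'}(K_0).$$

Let $y^j=\sum_{l\le j}2^{-l}a^l$ and $y^{-1}=0$. The increment $\phi_2(y^j)-\phi_2(y^{j-1})$ takes at most $5^{N(j+1)}$ values. By (5), its squared norm on $I'$ is at most $16\,\ell_{I'}(2^{-j}a^j)\le112\,b\,2^{-j}$. Summing (T1) over $j$,

$$R_{I'}(\phi_2(Y))\le C\sum_{j\ge0}\sqrt{bd(j+1)2^{-j}}\le C\sqrt{bd}.$$

Since $d\le\sqrt{bd}\le b(d/b)^{1/4}$, the lemma follows. □

*Proof of Theorem 5.1.* We may assume that $\zeta\le1/40$. Put $q=(\zeta/10)^2$ and

$$W(k)=\max_{I\subset\{1,\dots,n\}}R_I\big(\{\phi(v):v\in K,\ \ell_I(v)\le k\}\big).$$

Trivially $W(k)\le\zeta k$ for $k\ge n/\zeta$. By downward induction over dyadic ranges, it suffices to prove $W(k)\le\zeta k$ for $k\ge C_\zeta d$ under the hypothesis

$$W(k')\le\zeta k'\qquad\text{for all }k'\ge2k.\tag{6}$$

Fix $I$, and let $A=\{v\in K:\ell_I(v)\le k\}$ and $b=k+2k/q$. For $T\subset I$, the set $B_T=\{v\in K:\|v\|_T^2\le k\}$ is compact, convex and symmetric. Call $T$ *good* if $\ell_I\le b$ on $B_T$.

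**Step 1: random sets are often good.** Fix $S\subset I$ with $|S|\le k$, and put $I'=I\setminus S$. Let $T$ contain each element of $I'$ independently with probability $q$. Define

$$A'=\{v\in K:\ell_{I'}(v)\le2k/q\},\qquad \Xi=\sup_{v\in A'}|\ell_T(v)-q\,\ell_{I'}(v)| .$$

On $A'$ we have $\ell_T\le2k+\Xi$. The function $x^2$ is 2-Lipschitz on $[-1,1]$. Symmetrization, (T1), (T2) and (6) give

$$\mathbb E\,\Xi\le8\,\mathbb E R_T(\phi(A'))\le8\,\mathbb EW(2k+\Xi)\le\tfrac15(2k+\mathbb E\,\Xi).$$

Thus $\mathbb E\,\Xi\le k/2$.

If $T$ is not good, some $v\in B_T$ has $\ell_{I'}(v)>2k/q$. Shrinking $v$ towards 0 gives a point of $B_T$ with $\ell_{I'}=2k/q$. That point has $\ell_T\le k$, so $\Xi\ge k$. By Markov's inequality, $T$ is good with probability at least $1/2$.

**Step 2: good sets cover $A$.** Now let $T$ contain each element of $I$ independently with probability $q$. For $v\in A$, the set $S=\{i\in I:|v_i|>1\}$ has at most $k$ elements. If $T\cap S=\emptyset$, then $v\in B_T$. Conditionally on this event, $T$ is distributed as in Step 1. Taking $C_\zeta\ge1/q$, we get

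$$\mathbb P(T\text{ is good and }v\in B_T)\ge\tfrac12(1-q)^k\ge e^{-3qk}\qquad\text{for every }v\in A.\tag{7}$$

**Step 3: combining the pieces.** Let $Z$ and $Z_T$ be the suprema of $\sum_{i\in I}\varepsilon_i\phi(v_i)$ over $A$ and over $A\cap B_T$. For fixed signs, apply (7) to a maximizer in $A$. This gives, for $\tau>0$,

$$e^{\tau Z}\le e^{3qk}\,\mathbb E_T\big[1\{T\text{ good}\}\,e^{\tau Z_T}\big].$$

Take expectations over the signs, and use (T3), Lemma 5.3 and Jensen's inequality:

$$\mathbb EZ\le\frac{3qk}\tau+2\tau k+Cb(d/b)^{1/4}.$$

With $\tau=\sqrt q$, the first two terms sum to $\zeta k/2$. The third is at most $3Cq^{-1}k(d/k)^{1/4}$, which is at most $\zeta k/2$ if $C_\zeta$ is large enough. Since $I$ was arbitrary, $W(k)\le\zeta k$. □

## 5.3 Degrees of Freedom

Define

$$V_\lambda(g)=\max_\theta\{2g^\intercal X\theta-\|X\theta\|^2-n\lambda P(\theta)\},\qquad D(\lambda)=\mathbb EV_\lambda(g).$$

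The function $D$ is non-increasing.

**Lemma 5.4.** *We have $D(\lambda)\le\mathrm{df}(\lambda)\le D(\lambda/2)$. Moreover, $\|X\theta_\lambda(g)\|\le\|g\|$ and $n\lambda P(\theta_\lambda(g))\le\|g\|^2$.*

*Proof.* Put $v=X\theta_\lambda$ and $h=n\lambda P(\theta_\lambda)$. The derivative $h'$ of $\tau\mapsto n\lambda P(\tau\theta_\lambda)$ at $\tau=1$ lies in $[h,2h]$. Optimality along this ray gives

$$g^\intercal v=\|v\|^2+h'/2.\tag{8}$$

Hence $V_\lambda=\|v\|^2+h'-h\le g^\intercal v$, and $V_{\lambda/2}\ge V_\lambda+h/2\ge g^\intercal v$. Equation (8) also gives $\|v\|\le\|g\|$. Comparison with $\theta=0$ gives $h\le\|g\|^2$. □

*Proof of Lemma 2.1.* It suffices to bound $D(\lambda/2)$, which is at most $D(0)=\operatorname{rank}X$. After centering, an intercept contributes exactly 1 to $D$, so we may work with $\tilde X$. Dropping the $L_1$ part of the penalty and maximizing the resulting quadratic gives the second bound.

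For the third, let $Q=\{z:\|\tilde X^\intercal z\|_\infty\le n\alpha\lambda/4\}$. For $z\in Q$ and $v=\tilde X\theta$,

$$2g^\intercal v-\|v\|^2-\tfrac12n\alpha\lambda\|\theta\|_1\le2(g-z)^\intercal v-\|v\|^2\le\|g-z\|^2 .$$

Thus $D(\lambda/2)\le1+\mathbb E\operatorname{dist}(g,Q)^2$. Talagrand's transport inequality [26], applied to the Gaussian law conditioned on $Q$, gives $\mathbb E\operatorname{dist}(g,Q)^2\le-2\log\mathbb P(g\in Q)$. By Šidák's inequality [27], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $\mathbb P(g\in Q)\ge(1-e^{-n\alpha^2\lambda^2/32})^p$. Finally, $-\log(1-x)\le2x$ for $0\le x\le1/2$. □

If $\alpha\lambda=0$, the classical fit is $\Pi g$, where $\Pi$ is symmetric with eigenvalues in $[0,1]$. In that case $\mathrm{df}(\lambda)=\operatorname{tr}\Pi$ equals $\sum_je_j/(e_j+\lambda/2)$, plus 1 if there is an intercept. Consequently,

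$$\mathrm{df}(c\lambda)\le\mathrm{df}(\lambda)/c\qquad(\alpha\lambda=0,\ 0<c\le1).\tag{9}$$

## 5.4 Finite-Sample Error

Let $\mathcal S=[s_0/2,2s_0]$, let $\rho$ be either $\rho_0$ or $\rho_1$, and put $\psi=\rho'$. Since $x\psi(x)$ is bounded, the map $s\mapsto\rho(x/s)$ is Lipschitz on $\mathcal S$, uniformly in $x$. By [R0] and [F0], we can fix $0<a_1<a_2$ such that $\psi$ is bounded away from zero on $[a_1,a_2]$ and $f_0$ is strictly decreasing on $[0,2s_0a_2]$.

**Lemma 5.5.** *There is $\kappa>0$ such that, for all $v\in\mathbb R$ and $s\in\mathcal S$,*

$$\mathbb E\rho\big((u_1-v)/s\big)-\mathbb E\rho(u_1/s)\ge4\kappa\,\phi(v)^2 .$$

*Proof.* Since $\rho(x/s)=\int_0^\infty\psi(a)1\{|x|>sa\}\,da$, the left side equals

$$\int_0^{|v|}\int_0^\infty\psi(a)\{f_0(sa-z)-f_0(sa+z)\}\,da\,dz .$$

The integrand is non-negative. Let $z_*=\min\{1,\ s_0a_1/2,\ s_0(a_2-a_1)/8\}$. For $0\le z\le z_*$,

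$$\begin{aligned}\int_{a_1}^{a_2}\{f_0(sa-z)-f_0(sa+z)\}\,da&=\frac1s\Big(\int_{sa_1-z}^{sa_1+z}f_0-\int_{sa_2-z}^{sa_2+z}f_0\Big)\\&\ge\frac{2z}s\{f_0(sa_1+z_*)-f_0(sa_2-z_*)\}.\end{aligned}$$

The last difference is positive and continuous on $\mathcal S$. The double integral is therefore at least $c\min\{v^2,z_*^2\}$. □

**Lemma 5.6.** *For every $\omega>0$ there is $c_\omega>0$, depending only on $\omega,\rho_0,\rho_1,\delta,F_0$, with the following property. Let $\lambda\ge0$ and $t\ge t_n$. With probability at least $1-e^{-t}/3$, for all $\theta\in\mathbb R^p$ and $s\in\mathcal S$,*

$$\frac1n\sum_{i=1}^n\Big\{\rho\Big(\frac{u_i-x_i^\intercal\theta}s\Big)-\rho\Big(\frac{u_i}s\Big)\Big\}\ge\kappa L(\theta)-\omega\lambda P(\theta)-C\,\frac{D(c_\omega\lambda)+t}n .$$

*Proof.* **Step 1: reduction to clipped values.** Choose $M>\max\{1,2s_0a_0\}$ with $\mathbb P(|u_1|>M-2s_0a_0)\le2\kappa$. For $|z|\le M$, define

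$$G_s(u,z)=\rho\Big(\frac{u-z}s\Big)-\rho\Big(\frac us\Big)-\frac{z^2}{M^2}\,1\{|u|>M-2s_0a_0\}.$$

For all real $v$ and $s\in\mathcal S$,

$$\rho\Big(\frac{u-v}s\Big)-\rho\Big(\frac us\Big)\ge G_s(u,\phi_M(v)),\qquad \mathbb EG_s(u_1,\phi_M(v))\ge2\kappa\,\phi(v)^2.\tag{10}$$

The first inequality is clear for $|v|\le M$. If $|v|>M$ and $|u|\le M-2s_0a_0$, both sides equal $1-\rho(u/s)$. In the remaining case the right side is at most $-\rho(u/s)$. The second inequality follows from Lemma 5.5, since $\phi(\phi_M(v))=\phi(v)$ and $|\phi_M(v)|\le M|\phi(v)|$.

Also $|G_s|\le2$, $G_s(u,0)=0$, and $G_s$ is $C$-Lipschitz in $z$.

**Step 2: complexity of a level set.** Let $\zeta>0$ be a constant to be chosen, and put $c_\omega=\omega/(2\kappa C_\zeta)$. For $k\ge C_\zeta\max\{1,2D(c_\omega\lambda)\}$, set $d=k/C_\zeta$ and

$$K=\{X\theta:\omega n\lambda P(\theta)\le\kappa k\},\qquad A_k=\{\phi_M(v):v\in K,\ \ell(v)\le k\}.$$

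If $v\in K$ and $\|v\|^2\le d$, then $2g^\intercal v\le V_{c_\omega\lambda}(g)+d+d/2$. Taking expectations shows that $K$ satisfies the hypothesis of Theorem 5.1. Since $v/M\in K$ and $\ell(v/M)\le\ell(v)$, we obtain $R(A_k)\le M\zeta k$.

**Step 3: deviations on a level set.** Let

$$Z_k=\sup_{z\in A_k,\ s\in\mathcal S}\Big|\sum_i\{G_s(u_i,z_i)-\mathbb EG_s(u_i,z_i)\}\Big| .$$

The variances in each sum add up to at most $Ck$. We claim that

$$\mathbb P\big(Z_k>C\zeta k+C\sqrt{kx}+Cx\big)\le e^{-x}\qquad\text{for }x\ge t_n,\tag{11}$$

with $C$ independent of $\zeta$ and $\omega$.

Under [R1], the map $s\mapsto\psi(y/s)/s$ is Lipschitz on $\mathcal S$, uniformly in $y$, because $\psi$ has bounded support. Integrating in $z$ gives $|G_s(u,z)-G_{s'}(u,z)|\le C|z||s-s'|$. Hence

$$|G_s(u,z)-G_{s'}(u,z')|\le C\big(|z-z'|+|sz-s'z'|\big).$$

Symmetrization and the vector form of (T2) give $\mathbb EZ_k\le CR(A_k)$. Then (T6) gives (11).

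Without [R1], restrict $s$ to a grid of mesh $1/n$. This changes $Z_k$ by at most $C$. At each of the at most $Cn$ grid points, apply symmetrization, scalar contraction and (T6). A union bound gives (11), since now $x\ge\log(en)$.

**Step 4: peeling.** Fix $\zeta$ so that $C\zeta\le\kappa/4$ in (11), and take $x=ck$ with $c$ small. For all $k\ge k_0:=C(D(c_\omega\lambda)+t)$, with $C$ large, we get $\mathbb P(Z_k>\kappa k/2)\le e^{-ck}$. With probability at least $1-e^{-t}/3$, we therefore have $Z_k\le\kappa k/2$ for all $k=2^jk_0$, $j\ge0$.

Given $\theta$, take the smallest such $k$ that is at least $\max\{\ell(X\theta),\ \omega n\lambda P(\theta)/\kappa\}$. Then

$$\kappa k/2\le\kappa k_0/2+\kappa\,\ell(X\theta)+\omega n\lambda P(\theta).$$

By (10), the sum in the statement is at least $2\kappa\,\ell(X\theta)-\kappa k/2$. This proves the lemma. □

*Proof of Theorem 3.1.* **Step 1: the scale of the errors.** Take $\rho=\rho_0$ and put $H(s)=n^{-1}\sum_i\rho_0(u_i/s)$. If $F_n$ is the empirical distribution function of the errors, then on $\mathcal S$

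$$c\{F_n(sa_2)-F_n(sa_1)\}\le-H'(s)\le C,\qquad |H(s_0)-\delta|\le2\|F_n-F_0\|_\infty .$$

The function $F_0(sa_2)-F_0(sa_1)$ is bounded away from zero on $\mathcal S$. Since $1\le t\le cn$, the Dvoretzky–Kiefer–Wolfowitz inequality makes $\|F_n-F_0\|_\infty$ smaller than a suitable constant with probability at least $1-e^{-t}/3$. On this event, $H(\sigma_n)=\delta$ and $\sigma_n\in[3s_0/4,5s_0/4]$, and there are constants $0<c_1\le C_1$ such that

$$c_1(s^2-s'^2)\le H(s')-H(s)\le C_1(s^2-s'^2)\qquad\text{for }s'\le s\text{ in }\mathcal S.\tag{12}$$

In particular, $|\sigma_n-s_0|\le C|H(s_0)-\delta|=O_P(n^{-1/2})$.

**Step 2: a lower bound for the scale.** Write $\lambda=\lambda_S$ and apply Lemma 5.6 with $\omega=c_1/8$. By Lemma 5.4, $D(c_\omega\lambda)\le\mathrm{df}(c\lambda)$ for every $c\le c_\omega$. Put

$$r=\frac{\mathrm{df}(c\lambda)+m+t}n,\qquad Q(\theta)=\kappa L(\theta)-\omega\lambda P(\theta)-Cr .$$

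Replacing $m$ observations changes an average of $\rho_0$ by at most $m/n$. In any $m$-contaminated sample, the average loss of $\beta_0+\theta$ at a scale $s\in\mathcal S$ is therefore at least $H(s)+Q(\theta)$.

Let $\tilde\sigma(\theta)$ be the M-scale of the residuals of $\beta_0+\theta$ in that sample, and write $s=\tilde\sigma(\theta)$. There are three cases.

- If $s>2s_0$, then $s^2-\sigma_n^2\ge s_0^2\ge s_0^2L(\theta)$.
- If $\sigma_n\le s\le2s_0$, then $Q(\theta)\le\delta-H(s)\le C_1(s^2-\sigma_n^2)$.
- If $s<\sigma_n$, put $s'=\max\{s,s_0/2\}$. Then $\sigma_n^2-s'^2\ge(\sigma_n^2-s^2)/2$, so $Q(\theta)\le\delta-H(s')\le\frac12c_1(s^2-\sigma_n^2)$.

With $\kappa'=\min\{s_0^2,\kappa/C_1\}$, all three cases give

$$\tilde\sigma(\theta)^2-\sigma_n^2\ge\kappa'L(\theta)-\tfrac14\lambda P(\theta)-Cr\qquad\text{for all }\theta.\tag{13}$$

**Step 3: comparison with $\beta_0$.** By (12) and $m\le cn$, we have $H(s)+m/n\le\delta$ at $s^2=\sigma_n^2+m/(c_1n)$. Hence $\tilde\sigma(0)^2\le\sigma_n^2+Cr$. Write $\hat\beta=\hat\beta^{PS}$ and $\hat\theta=\hat\beta-\beta_0$. Minimality gives

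$$(\hat\sigma^{PS})^2-\sigma_n^2\le Cr+\lambda\{P(\beta_0)-P(\hat\beta)\}.\tag{14}$$

The EN penalty satisfies

$$P(\beta\pm\beta')\le2P(\beta)+2P(\beta').\tag{15}$$

Combining (13), (14) and (15),

$$\kappa'L(\hat\theta)+\tfrac12\lambda P(\hat\beta)\le Cr+\tfrac32\lambda P(\beta_0).$$

This bounds $L(\hat\theta)$ and $\lambda P(\hat\theta)$ by $C\Delta(\lambda)$. Then (13) and (14) bound the error of the scale from both sides, which proves i).

For ii), apply Lemma 5.6 with $\rho=\rho_1$, $\lambda=\lambda_M$ and $\omega=1/4$. The lemma is uniform in $s$, so we may take $s=\hat\sigma_0$. Minimality and (15) give

$$\kappa L(\hat\beta^{PM}-\beta_0)+\tfrac12\lambda_MP(\hat\beta^{PM})\le C\Delta(\lambda_M).$$

The three events used have joint probability at least $1-e^{-t}$. □

## 5.5 Statistical Consistency and Bias of the Scale

We use two elementary facts. Since $\rho$ is bounded and Lipschitz,

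$$\sup_{s\in\mathcal S}\Big|\frac1n\sum_i\Big\{\rho\Big(\frac{u_i-x_i^\intercal\theta}s\Big)-\rho\Big(\frac{u_i}s\Big)\Big\}\Big|\le C\sqrt{L(\theta)}.\tag{16}$$

The Lipschitz property in $s$ shows that, for $s\in[3s_0/4,5s_0/4]$, $z\in\mathbb R^n$ and $x\ge0$,

$$\frac1n\sum_i\rho_0(z_i/s)\le\delta-x\quad\Longrightarrow\quad\sigma(z)^2\le s^2-cx.\tag{17}$$

*Proof of Theorem 3.2.* Theorem 3.1 with $t=\log(en)$ shows that a) implies b), c) and d). If $\alpha\lambda_n=0$, then by (9) this also holds for $a=1$ alone. By (12) and (16), c) implies b) for each $a$. It remains to show that b) and d) fail when a) fails.

Suppose that, for some $a,\zeta>0$, the level $\lambda'=a\lambda_n$ has $\mathrm{df}(\lambda')\ge\zeta n$ along a subsequence. We work along this subsequence. The positive constants $\zeta_1,\zeta_2,\zeta_3,\tau_0$ below do not depend on $n$.

**Step 1: a direction correlated with the scores.** Let

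$$\Theta=\{\theta:\|X\theta\|^2\le4n,\ \lambda'P(\theta)\le4\}.$$

By Lemma 5.4, $\theta_{\lambda'}(g)\in\Theta$ when $\|g\|^2\le4n$, and $g^\intercal X\theta_{\lambda'}(g)\le\|g\|^2$ always. Hence $w(X\Theta)\ge\zeta n-o(1)$. Truncating the $g_i$ at a level $M$, and using contraction and the Cauchy–Schwarz inequality,

$$w(X\Theta)\le M\,R(X\Theta)+2n\big(\mathbb E\,g_1^21\{|g_1|>M\}\big)^{1/2}.$$

A large fixed $M$ gives $R(X\Theta)\ge\zeta_1n$ for large $n$.

For $\rho\in\{\rho_0,\rho_1\}$, put $\xi_i=\psi(u_i/s_0)/s_0$. These variables are i.i.d., bounded, symmetric and non-degenerate. By Jensen's inequality,

$$\mathbb E\sup_{\theta\in\Theta}\xi^\intercal X\theta\ge\mathbb E|\xi_1|\,R(X\Theta)\ge2\zeta_2n .$$

The Efron–Stein inequality bounds the variance of this supremum by $Cn$. With probability tending to one, some $\theta^*\in\Theta$ therefore satisfies $\xi^\intercal v\ge\zeta_2n$, where $v=X\theta^*$.

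**Step 2: this direction lowers the loss.** Since $\psi$ is bounded and uniformly continuous, there is a bounded non-decreasing function $\mu$, with $\mu(0+)=0$, such that

$$\rho\big((u_i-z)/s_0\big)\le\rho(u_i/s_0)-\xi_iz+|z|\,\mu(|z|).$$

Splitting the indices at $|v_i|=\tau^{-1/2}$ gives $n^{-1}\sum_i|v_i|\mu(\tau|v_i|)\le2\mu(\sqrt\tau)+4\sqrt\tau\sup\mu$. Hence there is $\tau_0\le1$ such that, for each fixed $\tau\in(0,\tau_0]$,

$$\frac1n\sum_i\rho\Big(\frac{u_i-\tau v_i}{s_0}\Big)\le\mathbb E\rho(u_1/s_0)-\tfrac12\zeta_2\tau+o_P(1).$$

For $\rho_0$ we apply (17). For $\rho_1$ we replace $s_0$ by $\hat\sigma_0$ on the left, at a cost of $o_P(1)$. With probability tending to one we obtain, respectively,

$$\sigma(u-\tau v)^2\le s_0^2-\zeta_3\tau,\qquad \frac1n\sum_i\rho_1\Big(\frac{u_i-\tau v_i}{\hat\sigma_0}\Big)\le\mathbb E\rho_1(u_1/s_0)-\zeta_3\tau,$$

where $\zeta_3$ does not depend on $\tau$.

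**Step 3: the penalty does not offset the gain.** At the level $\lambda=b\lambda'$, convexity and (15) give $\lambda P(\beta_0+\tau\theta^*)\le o(1)+8b\tau$. Take $b=\zeta_3/32$ and $\tau=\tau_0$. If $\alpha\lambda_n=0$, the bound improves to $o(1)+8b\tau^2$, and we instead take $b=1$ and $\tau=\min\{\tau_0,\zeta_3/32\}$.

In both cases, with probability tending to one, PENSE at level $\lambda$ has $(\hat\sigma^{PS})^2\le s_0^2-\zeta_3\tau/2$. So b) fails. Likewise, the average loss of PENSEM at level $\lambda$ is at most $\mathbb E\rho_1(u_1/s_0)-\zeta_3\tau/2$. By (16), d) fails. □

*Proof of Theorem 3.3.* Write $d=\mathrm{df}(\lambda_S)\le n$. The upper bound follows from (9) and Theorem 3.1 with $t=\sqrt d$.

For the lower bound, let $\xi_i=\rho_0'(u_i/s_0)/s_0$, $\theta^*=\theta_{\lambda_S}(\xi)$ and $v=X\theta^*=\Pi\xi$. By (8),

$$Q:=\xi^\intercal\Pi\xi=\|v\|^2+n\lambda_SP(\theta^*).$$

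We have $\mathbb EQ=d\,\mathbb E\xi_1^2$ and $\operatorname{Var}Q\le C\operatorname{tr}\Pi^2\le Cd$. Thus $Q/d\xrightarrow{P}\mathbb E\xi_1^2>0$.

Put $\xi_i'=\rho_0'(u_i/\sigma_n)/\sigma_n$. By [R1], $\|\xi'-\xi\|\le C\sqrt n\,|\sigma_n-s_0|=O_P(1)$. Since $\|v\|\le\sqrt Q$, we have $\xi'^\intercal v\ge Q/2$ with probability tending to one. On this event, [R1] gives, for all $\tau$ below a fixed constant,

$$\sum_i\rho_0\Big(\frac{u_i-\tau v_i}{\sigma_n}\Big)\le n\delta-\tfrac12\tau Q+C\tau^2Q\le n\delta-\tfrac14\tau Q .$$

Compare PENSE with $\beta_0+\tau\theta^*$, using (15) and (17):

$$(\hat\sigma^{PS})^2\le\sigma_n^2-c\tau\frac Qn+2\tau^2\frac Qn+2\lambda_SP(\beta_0).$$

The last term is $o(d/n)$, so a small fixed $\tau$ gives the lower bound. □

## 5.6 Sparse Models

*Proof of Theorem 3.4.* We combine (13) and (14), for $t=2p_0\Lambda$, with the usual cone argument for the LASSO. Put $\nu=\lambda_S\sqrt{p_0}$, and take $c'$ small enough that $\nu\le1$ and $m+t\le cn$. Since $\alpha c\lambda_S\ge8\sqrt{\Lambda/n}$, Lemma 2.1 gives $\mathrm{df}(c\lambda_S)\le1+p_0$. Hence $r\le C\nu^2$.

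The triangle inequality and expansion of the square give

$$P(\beta_0)-P(\beta_0+\theta)\le\{2\alpha\sqrt{p_0}+(1-\alpha)\|\beta_0\|\}\|\theta\|-P(\theta)\le3\sqrt{p_0}\,\|\theta\|-P(\theta).$$

By (13) and (14),

$$\kappa'L(\hat\theta)+\tfrac34\lambda_SP(\hat\theta)\le C\nu^2+3\nu\|\hat\theta\|,\qquad(\hat\sigma^{PS})^2\le C+3\nu\|\hat\theta\|.\tag{18}$$

If $P(\hat\theta)>8\sqrt{p_0}\|\hat\theta\|$, the first inequality gives $\|\hat\theta\|\le C\nu$, as required. Otherwise $\alpha\ge1/2$ implies $\|\hat\theta\|_1\le17\sqrt{p_0}\|\hat\theta\|$, including a possible intercept, so [X1] applies to $\hat\theta$.

Let $\omega=(1-\delta-\gamma)/4$, and choose $M$ with $\mathbb P(|u_1|>M)\le\omega/2$. By Hoeffding's inequality, at most $\omega n$ errors exceed $M$ in modulus, except with probability $e^{-n\omega^2/2}$. For small $c'$, this probability is at most $e^{-t}$, and $m\le\omega n$. More than $\delta n$ residuals in the contaminated sample then have modulus at least $\eta\|\hat\theta\|-M$. Consequently,

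$$\hat\sigma^{PS}\ge(\eta\|\hat\theta\|-M)/a_0 .$$

Together with the second inequality in (18), this gives $\|\hat\theta\|\le C'$. By [X1] again,

$$L(\hat\theta)\ge(1-\gamma)\min\{\eta^2\|\hat\theta\|^2,1\}\ge\|\hat\theta\|^2/C' .$$

The first inequality in (18) now yields $\|\hat\theta\|\le C'\nu$. The total failure probability is at most $2e^{-2p_0\Lambda}\le e^{-p_0\Lambda}$. □
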